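# Expressibility-induced Trainability of Exponentially Concentrated Quantum Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expressive data encoding makes the entries of the quantum neural tangent kernel exponentially small, which is usually taken to rule out training with polynomially many shots. Gradient descent, however, needs only sums over the data, and we ask what those sums cost. For encodings made of independent random two-qubit gates in any layout, we prove that high expressibility yields a linear-size circuit that loads the normalized network outputs on all inputs into the amplitudes of one state. A learner who can query labels then resolves each gradient component, at its exponentially small natural scale, with a number of shots independent of the system size. This holds for both global and local losses. With $m$ random examples in place of queries, and a rank-$r$ projector on $n$ qubits as the observable, the optimal number of circuit calls is $\sqrt{2^nr/(m+r)}$ up to a factor polynomial in $n$. The global loss is therefore cheaper than the local one. With a local encoding, exponentially many calls can be necessary even when all labels are known.

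---

Exponential concentration is a central obstacle in quantum machine learning. It appears over parameters as barren plateaus [1,2], and over inputs as the concentration of quantum kernels [3,4]. Aghaei Saem *et al.* [5] showed that a measurement with polynomially many outcomes, whose probabilities concentrate, reveals essentially nothing in polynomially many shots. In particular, rescaling the loss does not help. They note that every mitigation strategy known to them uses measurements of polynomial size.

The neural tangent kernel [6] and its quantum version, the QNTK [7], describe how the training error evolves under gradient descent, and the QNTK has been proposed as a diagnostic for quantum models [8]. Yu *et al.* [9] proved that an expressive encoding concentrates the QNTK exponentially around zero, whatever the trainable circuit. They concluded that the kernel cannot be used efficiently to describe training, and that local losses give partial relief.

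That conclusion rests on the cost of estimating kernel entries one at a time. Here we ask whether the dynamics generated by a concentrated QNTK can be run without estimating any entry. We prove that: (i) For expressive random-gate encodings it can, provided labels can be queried, and the error is controlled by the expressibility measure of Ref. [9]. (ii) For a fixed training set, the cost obeys a tight law that favors the global loss. (iii) For local encodings, the analogue of (i) is false.

Our construction uses the Pauli Markov chain of a random circuit [10] and the orthogonality of Pauli paths [11]. As in Regev's reduction and decoded quantum interferometry [12], we prepare a function from its Fourier side, and the difficulty is to erase a register. The new step does this by a coherent version of Fill's reverse-then-forward sampling algorithm [13], with the coalescence probability bounded by expressibility. For a rank-one observable, the importance sampling behind cross-entropy benchmarking [14] suggests a simpler route, but it gives no gain for a local loss.

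*Expressibility of the encoding.*— Let $n\ge2$ and $N=2^n$. An input $x=(x_1,\dots,x_L)\in\mathcal X$ has independent features, each uniform on a set of bounded size. It is encoded as
$$\rho_x=V(x)|0\rangle\langle0|V(x)^\dagger,\qquad V(x)=V_L(x_L)\cdots V_1(x_1).$$
The gate $V_j(x_j)$ acts on a fixed pair of qubits $e_j$ and forms a two-qubit unitary 2-design. The pairs are arbitrary, and the gates need not be Clifford. Following Ref. [9], we measure expressibility by $\mathcal M=\mathcal M^{[2]}_{\mathbb V}$, and we set
$$\mathcal M=\Big\|\mathbb E\rho_x^{\otimes2}-\frac{I+\mathrm{SWAP}}{N(N+1)}\Big\|_1,\qquad \delta=(N+1)\mathcal M+\frac1N. \tag{1}$$
We assume $\delta\le1$ for this encoding throughout. Small $\delta$ means that $\mathcal M$ is small compared with the Haar variance $1/(N+1)$ of a Pauli observable. Brickwork circuits of depth $O(n)$ reach $\delta=O(2^{-n})$ [15].

*The tangent kernel at its natural scale.*— Let $U(\theta)$ be a polynomial-size circuit of fixed gates and $\Lambda$ rotations $e^{i\theta_\lambda W_\lambda}$, where $W_\lambda=W_\lambda^\dagger$ and $W_\lambda^2=I$. The output and the QNTK are
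$$f_\theta(x)=\mathrm{tr}[U^\dagger OU\rho_x],\qquad K(x,x')=\sum_\lambda\partial_\lambda f_\theta(x)\,\partial_\lambda f_\theta(x').$$
We take $\|O\|\le1$ and write $O_0\ne0$ for the traceless part of $O$. We assume that the normalized vector of Pauli coefficients of $O_0$ can be prepared efficiently. This covers both observables of Ref. [9], the local $Y_1$ and the global $(|0\rangle\langle0|)^{\otimes n}$.

Define
$$\sigma=\frac{\|O_0\|_2}{N},\qquad F_\theta=\frac{f_\theta-\mathrm{tr}\,O/N}{\sigma},\qquad \hat K=\frac K{\sigma^2}.$$
Then $\mathbb EF_\theta=0$ and $|\mathbb EF_\theta^2-1|\le\delta$. The concentration found in Ref. [9] is the smallness of $\sigma$, which is $2^{-n/2}$ for the local loss and about $2^{-n}$ for the global one.

Labels $y\in[-1,1]$ may depend arbitrarily and randomly on $x$. Put $\mathcal L=\frac12\mathbb E(f_\theta-y)^2$ and $\hat{\mathcal L}=\frac12\mathbb E(F_\theta-y)^2$. We show in Sec. SI that
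$$|\sigma^{-1}\partial_\lambda\mathcal L-\partial_\lambda\hat{\mathcal L}|\le2\delta. \tag{2}$$
The two losses thus have the same gradient, up to this error and a change of learning rate. In the lazy regime the residual $\varepsilon=F_\theta-\mathbb E[y|x]$ evolves as $e^{-\tau\hat K}\varepsilon$, with $\hat K$ acting on $L^2(\mathcal X)$. The rescaling alone saves nothing, since measuring $O$ on encoded inputs estimates $F_\theta$ with variance of order $2^n$ per shot.

*Expressibility-induced trainability.*— For a function $h$ on $\mathcal X$, write $|h\rangle=|\mathcal X|^{-1/2}\sum_xh(x)|x\rangle$. Our aim is to prepare $|F_\theta\rangle$. Running the network on a superposition of inputs and postselecting succeeds with exponentially small probability. The next theorem removes the postselection.

**Theorem 1 (Global encoding).** *There is an explicit circuit $\mathcal C$ of $O(L)$ one- and two-qubit gates, depending only on the encoding, with the following property. Let $A=\sum_{P\ne I}c_PP$ be any Pauli expansion with $\sum|c_P|^2=1$. Put $|c\rangle=\sum c_P|P\rangle$ and $F_A(x)=\sqrt N\,\mathrm{tr}(A\rho_x)$. Then*
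$$\big\|\,\mathcal C|c\rangle|0\rangle-|F_A\rangle|0\rangle\big\|\le\sqrt{6\delta}. \tag{3}$$

*Outline of proof.* The Fourier coefficients of $F_A$ are indexed by Pauli paths that start in $\{I,Z\}^n$. We grow a path backwards from $P$, which gives an unconstrained starting string. We then remove the $X$-part of that string and run forwards with the same random choices. When the two paths merge, the endpoint is unchanged and the removed qubits are disentangled. The chain is monotone, so a failure to merge raises the purity of some subsystem, and $\mathcal M$ bounds this excess. Section SII gives the full proof.

Since $|F_\theta\rangle$ is available coherently, it can be interfered with the uniform superposition. A measurement then returns an input $x$ and a sign $s$, with probability close to $(1+sF_\theta(x))^2/4|\mathcal X|$. The device thus produces an input together with the network's prediction for it, and the learner requests the true label. We call this experiment a *shot*. It uses $U^\dagger$ once, $U^T$ once, polynomially many other gates, and one classical label query.

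**Theorem 2 (Training with label queries).** *For every trainable circuit, every $\theta$ and every labeling:*

*(a) Two shots give a number $g_\lambda\in[-2,2]$ with $|\mathbb Eg_\lambda-\partial_\lambda\hat{\mathcal L}|\le8\sqrt\delta$. Hence $O(\epsilon^{-2})$ shots determine $\partial_\lambda\hat{\mathcal L}$ to within $\epsilon+8\sqrt\delta$ with probability $0.99$.*

*(b) The iteration $\theta_{t+1}=\theta_t-g/(\Lambda\sqrt T)$, with fresh shots at each step, satisfies*
$$\frac1T\sum_{t<T}\mathbb E|\nabla\hat{\mathcal L}(\theta_t)|^2\le\frac{94\Lambda}{\sqrt T}+64\Lambda\delta .$$

*(c) The $\Lambda$ leading eigenvalues of $\hat K$, and the predicted loss decrease $\frac12\|\varepsilon\|^2-\frac12\|e^{-\tau\hat K}\varepsilon\|^2$, can be computed with probability $0.99$ to within $\epsilon+O(\Lambda^2(1+\tau)^2\sqrt\delta)$. The time is polynomial in the circuit sizes, $\tau$ and $1/\epsilon$.*

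*Outline of proof.* The product of $s$ and the queried label has mean $\mathbb E[yF_\theta]$, up to the error (3). The remaining term of the loss, $\mathbb EF_\theta^2$, is almost independent of $\theta$, again because of expressibility. The parameter-shift rule [16] gives (a), from which (b) and (c) are derived in Sec. SIII.

Theorem 2 also holds for Haar-random gates. Write each gate as a Haar gate times a uniform Clifford gate, draw the Haar factors classically in each shot, and apply Theorem 1 to the Clifford variables. Conditioning on the Haar factors does not change any second moment.

*Fixed data sets and local encodings.*— We now show that neither the label queries nor the global expressibility can be dropped. The learner knows the encoding and the observable, and uses the trainable circuit as a black box. A *call* is a controlled application of $U(\theta)$, or of its inverse, transpose or conjugate, at any $\theta$. Other operations are free.

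**Theorem 3 (Fixed training set).** *Let $\delta\to0$, let $O$ be a projector of rank $r\le N/2$, and let $m_0\le m\le Nr$, where $m_0$ is an absolute constant. A learner receives $m$ independent labeled examples. For every one-parameter circuit and every labeling, it must estimate $\partial\hat{\mathcal L}(0)$ to within $10^{-3}$ with probability $2/3$. The optimal number of calls satisfies*
$$\Omega\Big(n^{-3/2}\sqrt{\tfrac{Nr}{m+r}}\Big)\le Q\le O\Big(\sqrt{\tfrac{Nr}{m+r}}\Big). \tag{4}$$

*Outline of proof.* For $m\ge r$, the best strategy runs the circuit backwards from the state $O/r$ and measures one observable built from the whole training set. For the lower bound, a reflection in Gaussian space couples two nearby circuits that have identical training sets and opposite gradients. Section SIV gives the full proof.

With label queries the same task takes $O(1)$ calls. Without them, the global loss ($r=1$) costs about $\sqrt{N/m}$. The local loss $Y_1$ is equivalent to $r=N/2$ and costs about $\sqrt N$ for all $m\le N$. The more concentrated kernel is therefore the cheaper one to use.

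**Theorem 4 (Local encoding).** *Let $\rho_x$ be a product of independent Haar-random qubit states, and let $O=Y_1$, so that $\sigma=2^{-n/2}$. There are a fixed, known labeling and two one-parameter circuits with $\mathbb EK(x,x)\le4\sigma^2$ and $\partial\mathcal L=\mp\sigma$ at $\theta=0$. Finding the sign of this gradient requires $\Omega(2^{n/2})$ calls.*

*Proof.* Let $\alpha=\arcsin\sigma$ and $U_\pm(\theta)=e^{i\theta Z_1}e^{i(\pi/4\pm\alpha/2)Y_1Z_2\cdots Z_n}$. At $\theta=0$,
$$f=\langle Y_1\rangle,\qquad \partial f=\pm2\sigma\langle X_1\rangle+2\cos\alpha\,\langle Z^{\otimes n}\rangle .$$
Distinct Pauli expectations are uncorrelated, and each Bloch coordinate is uniform on $[-1,1]$. Hence $\mathbb E[f\partial f]=0$ and $\mathbb EK(x,x)\le4(\sigma^2/3+3^{-n})\le4\sigma^2$. For $y=\mathrm{sgn}\langle X_1\rangle$ we get $\mathbb E[y\,\partial f]=\pm\sigma$. Since $\|U_+(\theta)-U_-(\theta)\|\le\alpha$, the hybrid argument (Sec. SI) gives the bound. ∎

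*Discussion and conclusion.*— Expressibility makes the map from observables to functions of the data an exponentially small multiple of an isometry. Ref. [9] identified the small multiple. We have shown that, for random-gate encodings, the isometry can be implemented in linear size, so that training need not pay for the multiple.

Prediction still pays for it. By Theorem 3 with $m=m_0$, evaluating $F_\theta$ at a prescribed input to small constant accuracy takes $\Omega(n^{-3/2}2^{n/2})$ calls. The trained network can instead be used generatively: for labels $\pm1$, a shot outputs a correctly labeled pair $(x,s)$ with probability $\frac12(1+\mathbb E[yF_\theta])\pm O(\sqrt\delta)$.

Our method does not remove barren plateaus in $\theta$. If the labels are uncorrelated with every $\partial_\lambda F_\theta$, the gradient is small even in units of $\sigma$. Theorems 3 and 4 count black-box calls only. It remains open whether Theorem 1 extends to encodings with fixed entangling gates, whose Pauli chains need not be monotone.

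## References

[1] J. R. McClean *et al.*, Nat. Commun. **9**, 4812 (2018).
[2] Z. Holmes, K. Sharma, M. Cerezo, and P. J. Coles, PRX Quantum **3**, 010313 (2022).
[3] S. Thanasilp, S. Wang, M. Cerezo, and Z. Holmes, Nat. Commun. **15**, 5200 (2024).
[4] J. Tanner, C.-F. Kam, and J. Wang, arXiv:2604.07896.
[5] R. Aghaei Saem, B. Tafreshi, Z. Holmes, and S. Thanasilp, arXiv:2507.22054.
[6] A. Jacot, F. Gabriel, and C. Hongler, NeurIPS (2018).
[7] J. Liu, F. Tacchino, J. R. Glick, L. Jiang, and A. Mezzacapo, PRX Quantum **3**, 030323 (2022).
[8] F. Scala, C. Zoufal, D. Gerace, and F. Tacchino, arXiv:2503.01966.
[9] L.-W. Yu, W. Li, Q. Ye, Z. Lu, Z. Han, and D.-L. Deng, arXiv:2311.04965.
[10] R. Oliveira, O. C. O. Dahlsten, and M. B. Plenio, Phys. Rev. Lett. **98**, 130502 (2007); A. W. Harrow and R. A. Low, Commun. Math. Phys. **291**, 257 (2009).
[11] D. Aharonov, X. Gao, Z. Landau, Y. Liu, and U. Vazirani, STOC (2023).
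[12] O. Regev, J. ACM **56**, 34 (2009); S. P. Jordan *et al.*, arXiv:2408.08292.
[13] J. A. Fill, Ann. Appl. Probab. **8**, 131 (1998); see also J. G. Propp and D. B. Wilson, Random Struct. Algorithms **9**, 223 (1996).
[14] S. Boixo *et al.*, Nat. Phys. **14**, 595 (2018).
[15] F. G. S. L. Brandão, A. W. Harrow, and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016); N. Hunter-Jones, arXiv:1905.12053.
[16] K. Mitarai, M. Negoro, M. Kitagawa, and K. Fujii, Phys. Rev. A **98**, 032309 (2018).
[17] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).
[18] R. Kothari and R. O'Donnell, arXiv:2208.07544.
[19] J. A. Tropp, arXiv:1506.04711.
[20] S. Ghadimi and G. Lan, SIAM J. Optim. **23**, 2341 (2013).

---

# Supplemental Materials

## SI. Techniques used in the proofs

### A. Pauli paths

For two-qubit Pauli strings $a,b$, let $R^j_{ba}(x_j)=\frac14\mathrm{tr}(bV_jaV_j^\dagger)$. This equals $1$ if $a=b=II$, and $0$ if exactly one of $a,b$ is $II$. The remaining $15\times15$ block is the adjoint representation of $SU(4)$. By Schur orthogonality and the 2-design property, the $226$ real functions $1$ and $\sqrt{15}R^j_{ba}$, with $a,b\ne II$, are orthonormal.

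A *path* is a sequence $\gamma=(\gamma_0,\dots,\gamma_L)$ of Pauli strings with two properties. The strings $\gamma_{j-1}$ and $\gamma_j$ agree outside $e_j$. Their restrictions $a_j,b_j$ to $e_j$ are either both $II$ (step $j$ is *idle*) or both different from $II$ (step $j$ is *active*). Let $|\gamma|$ count the active steps, and put
$$\chi_\gamma(x)=\prod_{j\text{ active}}\sqrt{15}\,R^j_{b_ja_j}(x_j).$$
Expanding $|0\rangle\langle0|=N^{-1}\sum_qZ^q$ and applying the gates one at a time gives
$$\mathrm{tr}(P\rho_x)=\sum_{\gamma:\ \gamma_0\in\{I,Z\}^n,\ \gamma_L=P}15^{-|\gamma|/2}\chi_\gamma(x). \tag{S1}$$

### B. Consequences of expressibility

For $P\neq I$, let $w_P=\mathbb E\,\mathrm{tr}(P\rho_x)^2$. Testing (1) against $P\otimes P$ gives
$$\big|w_P-\tfrac1{N+1}\big|\le\mathcal M,\qquad |Nw_P-1|\le\delta. \tag{S2}$$
An untouched qubit $i$ would have $w_{Z_i}=1$, contradicting $\delta\le1$. So every qubit is touched by a gate.

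It follows that the list $(a_j,b_j)_j$ determines $\gamma$, and that the $\chi_\gamma$ are orthonormal. By (S1), the functions $\mathrm{tr}(P\rho_x)$ are then mutually orthogonal, and $w_P$ is the sum of $15^{-|\gamma|}$ over the paths in (S1). In particular,
$$\mathbb E\rho_x=I/N,\qquad \mathbb E\,\mathrm{tr}(A\rho_x)^2\le2\|A\|_2^2/N^2\quad\text{for traceless Hermitian }A. \tag{S3}$$

Let $c(\theta)$ be the real unit vector of Pauli coefficients of $A=\sqrt N\,U^\dagger O_0U/\|O_0\|_2$. Then $F_A=F_\theta$. As a function of $\theta_\lambda$, the vector $c$ is affine in $\cos2\theta_\lambda$ and $\sin2\theta_\lambda$. Therefore
$$\partial_\lambda c(\theta)=c(\theta^{+})-c(\theta^{-}), \tag{S4}$$
where $\theta^\pm$ has $\theta_\lambda$ shifted by $\pm\pi/4$. The same rule holds for $F_\theta$.

Since $c\cdot\partial_\lambda c=0$ and $|\partial_\lambda c|\le2$,
$$|\mathbb E[F\partial_\lambda F]|=\Big|\sum_P(Nw_P-1)c_P\partial_\lambda c_P\Big|\le2\delta. \tag{S5}$$
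Finally, $\mathbb E\partial_\lambda F=0$ gives $\sigma^{-1}\partial_\lambda\mathcal L-\partial_\lambda\hat{\mathcal L}=(\sigma-1)\mathbb E[F\partial_\lambda F]$. This proves (2).

### C. Results quoted from the literature

*Hybrid argument* [17]. If two oracles differ by at most $\Delta$ in operator norm, the output distributions of a $Q$-call algorithm differ by at most $Q\Delta$ in total variation.

*Mean estimation* [18, Theorem 1.1]. Given a circuit whose measurement yields a real random variable of standard deviation $\varsigma$, $O(Q)$ controlled uses of the circuit and its inverse estimate the mean to within $\varsigma/Q$ with probability $2/3$. Taking medians amplifies this probability.

*Matrix sums* [19, Theorem I]. Let $\Sigma=\sum_iS_i$ be a sum of independent centered $d_1\times d_2$ random matrices, and let $C=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then
$$\mathbb E\|\Sigma\|\le\sqrt{C\max\{\|\mathbb E\Sigma\Sigma^\dagger\|,\|\mathbb E\Sigma^\dagger\Sigma\|\}}+C\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}. \tag{S6}$$

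## SII. Proof of Theorem 1: Loading the outputs into amplitudes

Let $\omega=(\omega_1,\dots,\omega_L)$ be independent and uniform over the 15 non-identity two-qubit strings. Given a Pauli string, step $j$ does nothing if its letters on $e_j$ are $II$, and otherwise overwrites them with $\omega_j$. Starting from a string $Q$, these steps generate a path, whose endpoint we call $E_\omega Q$.

We store $Q\propto X^pZ^q$ as the bits $(p,q)$, and we write $Q'=Z^q$. Set $c(P)=c_P$ and $c(I)=0$.

### A. The circuit

Let $|\star\rangle=15^{-1/2}\sum_{a\ne II}|a\rangle$.

*Stage 1: backward sweep.* For $j=L,\dots,1$, append a register in the state $|\star\rangle$. Swap it with the letters on $e_j$, unless these are $II$. This is the isometry
$$|II\rangle\mapsto|II\rangle|\star\rangle,\qquad |b\rangle\mapsto|\star\rangle|b\rangle\quad(b\ne II).$$
The new amplitude of $|Q\rangle|\omega_j\rangle$ is $15^{-1/2}$ times the old amplitude of the image of $Q$ under step $j$. The sweep therefore produces
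$$|\alpha\rangle=15^{-L/2}\sum_{Q,\omega}c(E_\omega Q)|Q\rangle|\omega\rangle.$$
We show that the remaining stages map the vector
$$|\beta\rangle=15^{-L/2}\sum_{Q,\omega}c(E_\omega Q')|Q\rangle|\omega\rangle$$
exactly to $|F_A\rangle|0\rangle$. They are isometries, so the error in (3) equals $\|\alpha-\beta\|$.

*Stage 2: removing the $X$-part.* Swap the $n$ qubits holding $p$ with fresh qubits in $|0\rangle$, and apply Hadamard gates to the removed qubits. The amplitudes of $|\beta\rangle$ do not depend on $p$, so the removed qubits end in $|0\rangle$ and contribute a factor $\sqrt N$. Grouping the pairs $(Z^q,\omega)$ by the path they generate leaves
$$\sqrt N\sum_{\gamma:\ \gamma_0\in\{I,Z\}^n}15^{-|\gamma|/2}c(\gamma_L)\,|\gamma_0\rangle\bigotimes_{j\text{ active}}|b_j\rangle\bigotimes_{j\text{ idle}}|\star\rangle .$$

*Stage 3: forward sweep.* For $j=1,\dots,L$, act on the letters on $e_j$, the register of $\omega_j$, and a fresh register for $x_j$ by
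$$|II\rangle|\star\rangle|0\rangle\mapsto|II\rangle|0\rangle|\mathbf 1\rangle,\qquad |a\rangle|b\rangle|0\rangle\mapsto|b\rangle|0\rangle|\sqrt{15}R^j_{ba}\rangle\quad(a,b\neq II).$$
Here $\mathbf 1$ is the constant function of $x_j$. Both sides are orthonormal families, so this map extends to a unitary of bounded size. The sweep turns the vector attached to $\gamma$ into $|\gamma_L\rangle|\chi_\gamma\rangle$.

*Stage 4: erasing the endpoint.* Letter $i$ of $\gamma_L$ is a letter of $b_j$, where $j$ is the last gate on qubit $i$. The register of $x_j$ holds one of 226 orthonormal states, which determines $b_j$. A controlled unitary of bounded size therefore resets letter $i$.

By (S1), the final vector is $|F_A\rangle|0\rangle$. Since $n\le2L$, the four stages use $O(L)$ gates.

### B. Expressibility forces the paths to merge

Put $P_1=E_\omega Q$ and $P_2=E_\omega Q'$. For an event depending on $(Q,\omega)$, let $\nu$ be the number of $Q$ for which it holds, averaged over $\omega$. Define
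$$u_P=\nu(P_1=P\ne P_2),\qquad u'_P=\nu(P_2=P\ne P_1).$$
Then
$$\|\alpha-\beta\|^2=\mathbb E_\omega\sum_Q|c(P_1)-c(P_2)|^2\le2\sum_{P\ne I}|c_P|^2(u_P+u'_P). \tag{S7}$$

We use three properties of the steps.

1. A non-identity string never becomes the identity.
2. The endpoint $E_\omega Q$ depends on $Q$ only through its support. Indeed, the support determines which steps are active, and each final letter is set by the last gate on its qubit.
3. We have $\operatorname{supp}P_2\subseteq\operatorname{supp}P_1$, and the two strings agree on $\operatorname{supp}P_2$. The inclusion holds at the start. Any step that is active for the smaller string is active for the larger one and writes the same $\omega_j$, so the inclusion persists. Agreement follows by considering the last gate on each qubit.

For $P\ne I$ we claim
$$\nu(P_1=P)=1,\qquad \nu(P_2=P)=Nw_P,\qquad \nu(P_1=P,\,P_2=I)=w_P. \tag{S8}$$
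The first identity says that Stage 1 preserves the norm of $|P\rangle$. For the second, a path is generated from its starting string with probability $15^{-|\gamma|}$. Hence $\mathbb E_\omega\#\{q:E_\omega Z^q=P\}=w_P$, and there are $N$ choices of $p$. For the third, $P_2=I$ means $Q=X^p$ by property 1, and $E_\omega X^p=E_\omega Z^p$ by property 2.

Let $T$ be a set of $t$ qubits, and let $w(T)$ be the sum of $w_P$ over $P\ne I$ supported in $T$. Since $\sum_{\operatorname{supp}P\subseteq T}P\otimes P=2^t\,\mathrm{SWAP}_T$, definition (1) gives
$$w(T)\le\frac{4^t-1}{N+1}+2^t\mathcal M .$$
By property 3 and (S8),
$$\begin{aligned}
&\nu(P_2\ne I,\ \operatorname{supp}P_2\subseteq T,\ \operatorname{supp}P_1\not\subseteq T)\\
&\quad=\nu(P_2\ne I,\ \operatorname{supp}P_2\subseteq T)-\nu(P_2\ne I,\ \operatorname{supp}P_1\subseteq T)\\
&\quad=Nw(T)-\big[4^t-1-w(T)\big]\ \le\ 2^t(N+1)\mathcal M.
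\end{aligned}\tag{S9}$$

Now fix a support $S$ of size $k\ge1$. If $\operatorname{supp}P_1=S$ and $P_2\ne P_1$, property 3 shows that $\operatorname{supp}P_2\subseteq S\setminus\{i\}$ for some $i\in S$. Summing (S9) over these $k$ sets,
$$\nu(\operatorname{supp}P_1=S,\ I\ne P_2\ne P_1)\le k\,2^{k-1}(N+1)\mathcal M .$$

This mass is shared equally by the $3^k$ possible values of $P_1$. To see this, choose a permutation of $\{X,Y,Z\}$ at each qubit and apply it to all letters of $\omega$. This preserves the law of $\omega$ and all supports, and it permutes the letters of $P_1$ and $P_2$ in the same way.

Adding the case $P_2=I$, and using $k(2/3)^k\le8/9$ and $N\ge4$,
$$u_P\le w_P+\tfrac49(N+1)\mathcal M\le\tfrac1N+\big(\tfrac15+\tfrac49\big)(N+1)\mathcal M\le\delta .$$
By (S8) and (S2), $u'_P=u_P+Nw_P-1\le2\delta$. So (S7) is at most $6\delta$. ∎

## SIII. Proof of Theorem 2: Training with label queries

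### A. One shot

Identify $|P\rangle$ with $(P\otimes I)|\Phi\rangle$, where $|\Phi\rangle$ consists of $n$ Bell pairs. This change of basis is a product of two-qubit gates. The unitary $U^\dagger\otimes U^T$ then maps the coefficient vector of $A$ to that of $U^\dagger AU$, and it fixes $|I\rangle$.

We can therefore prepare $(|0\rangle|I\rangle+|1\rangle|c(\theta)\rangle)/\sqrt2$ with one use each of $U^\dagger$ and $U^T$. Controlled on the first qubit, prepare $|\mathbf 1\rangle$ in branch $0$ and apply $\mathcal C$ in branch $1$. Measure the first qubit in the $X$ basis to get $s=\pm1$, and measure the data register to get $x$.

For $h:\mathcal X\to[-1,1]$, the mean of $s\,h(x)$ is the real part of the inner product of $|h\rangle|0\rangle$ with $\mathcal C|c(\theta)\rangle|0\rangle$. Take $h=\mathbb E[y|x]$ and query the label of $x$. By Theorem 1,
$$\big|\mathbb E_{\rm shot}[sy]-\mathbb E[yF_\theta]\big|\le3\sqrt\delta. \tag{S10}$$

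### B. Gradient, descent and learning curve

(a) Take one shot at each of $\theta^\pm$, and put $g_\lambda=s_-y_--s_+y_+$. Since $\partial_\lambda\hat{\mathcal L}=\mathbb E[F\partial_\lambda F]-\mathbb E[y\,\partial_\lambda F]$, Eqs. (S4), (S5) and (S10) bound the bias by $2\delta+6\sqrt\delta\le8\sqrt\delta$. Hoeffding's inequality gives the shot count.

(b) We follow the standard argument [20]. By (S2) and (S4), the $L^2$ norms of $F$, $\partial_\lambda F$ and $\partial_\lambda\partial_\mu F$ are at most $\sqrt2$, $2\sqrt2$ and $4\sqrt2$. Hence $0\le\hat{\mathcal L}\le3$, and every Hessian entry is at most $22$ in absolute value. For step size $\eta$, Taylor's theorem and (a) give
$$\mathbb E\hat{\mathcal L}(\theta_{t+1})\le\mathbb E\hat{\mathcal L}(\theta_t)-\tfrac\eta2\mathbb E|\nabla\hat{\mathcal L}(\theta_t)|^2+32\eta\Lambda\delta+44\eta^2\Lambda^2 .$$
Sum over $t<T$ and set $\eta=1/(\Lambda\sqrt T)$.

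(c) Let $J:\mathbb R^\Lambda\to L^2(\mathcal X)$ have columns $\partial_\lambda F$. Then $\hat K=JJ^*$ has the same nonzero eigenvalues as $\Gamma=J^*J$. Since $J^*\varepsilon=\nabla\hat{\mathcal L}$, the predicted decrease is
$$\int_0^\tau\nabla\hat{\mathcal L}^{\,T}e^{-2t\Gamma}\,\nabla\hat{\mathcal L}\;dt. \tag{S11}$$
By (S2), $\Gamma_{\lambda\mu}$ is within $4\delta$ of $\partial_\lambda c\cdot\partial_\mu c$. By (S4), this is a signed sum of four overlaps of preparable states, which Hadamard tests estimate. Thus all entries of $\Gamma$ and $\nabla\hat{\mathcal L}$ are available to accuracy $\epsilon_1=\epsilon_0+8\sqrt\delta$, at a cost polynomial in $1/\epsilon_0$.

Let $\tilde\Gamma$ be the positive part of the symmetric estimate of $\Gamma$. Then $\|\tilde\Gamma-\Gamma\|\le2\Lambda\epsilon_1$, which bounds the eigenvalue errors. Duhamel's formula gives $\|e^{-2t\tilde\Gamma}-e^{-2t\Gamma}\|\le4t\Lambda\epsilon_1$. As $|\nabla\hat{\mathcal L}|^2=O(\Lambda)$, the error in (S11) is $O(\Lambda^2(1+\tau)^2\epsilon_1)$. Choosing $\epsilon_0$ polynomially small finishes the proof. ∎

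## SIV. Proof of Theorem 3: The cost of a fixed training set

Put $\kappa=r/N\le\frac12$, so that $N\sigma^2=\kappa(1-\kappa)\ge\kappa/2$.

### A. Upper bound

By (S4) and (S5), it suffices to estimate $\mathbb E[yF_\theta]$ at $\theta=\pm\pi/4$ to small constant accuracy. The empirical mean $\hat C=\frac1m\sum_iy_iF_\theta(x^{(i)})$ has variance at most $2/m$, so for $m\ge m_0$ we may estimate $\hat C$ instead. Given the data, each of the following experiments has mean $\hat C$.

*Forward experiment.* Choose $i$ uniformly, apply $U$ to $\rho_{x^{(i)}}$, and measure $O$, with outcome $o\in\{0,1\}$. Output $y_i(o-\kappa)/\sigma$. Averaged over the data, the second moment is at most $\kappa(1-\kappa)/\sigma^2=N$.

*Backward experiment.* Prepare $U^\dagger OU/r$ and measure $rD$, where
$$D=\frac1{m\sigma}\sum_iy_i(\rho_{x^{(i)}}-I/N).$$
Let $\bar D=\mathbb ED$. By (S3),
$$\|\bar D\|_2^2=\sigma^{-1}\mathbb E[y\,\mathrm{tr}(\bar D\rho_x)]\le\sqrt2\|\bar D\|_2/(\sigma N),$$
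so $\|\bar D\|_2^2\le4/r$. Also $\mathbb E(\rho_x-I/N)^2\preceq I/N$, so $\mathbb ED^2\preceq\bar D^2+I/(mN\sigma^2)$. The averaged second moment is therefore
$$r\,\mathbb E\,\mathrm{tr}[U^\dagger OUD^2]\le4+2Nr/m .$$

For $m\le Nr$, the smaller of the two bounds is $O(Nr/(m+r))$. By Markov's inequality, a bound of the same order holds conditionally on the data with probability $0.99$. Quantum mean estimation gives the upper bound in (4).

### B. Hard instances

Decompose the encoded state as $|x\rangle=\varphi\oplus\psi$ along the range and kernel of $O$. Let $G$ be an $r\times(N-r)$ matrix whose entries have independent standard normal real and imaginary parts, and put $H=G/(10\sqrt N)$. The standard bound $\mathbb E\|G\|\le2(\sqrt r+\sqrt{N-r})$ and Gaussian concentration give $\|H\|\le\frac12$, except with probability $e^{-2N}$. In that case define
$$W=\begin{pmatrix}\sqrt{I-HH^\dagger}&-iH\\ iH^\dagger&-\sqrt{I-H^\dagger H}\end{pmatrix},\qquad U(\theta)=e^{i\theta W}.$$
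Then $W=W^\dagger$ and $W^2=I$. At $\theta=0$ we have $\partial f=\langle x|i[O,W]|x\rangle=2\,\mathrm{Re}\,\varphi^\dagger H\psi$. Equivalently,
$$\partial F(x)=\tfrac15\ell_G(x),\qquad \ell_G(x)=\mathrm{Re}\,\mathrm{tr}(B_x^\dagger G),\qquad B_x=\frac{\varphi\psi^\dagger}{\sqrt{\kappa(1-\kappa)}} .$$

The labels are $y=\zeta\,\mathrm{sgn}(\ell_G(x)+z)$, where $\zeta=\pm1$ is hidden and $z$ is fresh standard normal noise. By (S5),
$$|\partial\hat{\mathcal L}(0)+\zeta\phi(G)/5|\le2\delta,\qquad\text{where }\phi(G)=\mathbb E_x\big[\ell_G\,\mathrm{erf}(\ell_G/\sqrt2)\big].$$

We next show that $\phi$ is bounded below. Let $v_x=\|B_x\|_2^2$. From $|\varphi|^2=\kappa+\sigma F_0(x)$, $\mathbb EF_0=0$ and $\mathbb EF_0^2\le2$, we get
$$\tfrac12\le\mathbb Ev_x\le1,\qquad \mathbb E|\varphi|^4\le3\kappa^2,\qquad v_x\le\frac{2|\varphi|^2}\kappa\le2+\frac{2|F_0(x)|}{\sqrt r}. \tag{S12}$$
In particular $\mathbb Ev_x^2\le12$. For fixed $x$, the variable $\ell_G(x)$ is normal with variance $v_x$. Two applications of Cauchy–Schwarz give
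$$\mathbb E_G\phi=\sqrt{\tfrac2\pi}\,\mathbb E\frac{v_x}{\sqrt{1+v_x}}\ge\sqrt{\tfrac2\pi}\,\frac{(\mathbb Ev_x)^2}{\sqrt{\mathbb Ev_x^2\;\mathbb E(1+v_x)}}>\frac1{25}.$$

Applying (S3) to the Hermitian dilation of $G$ gives $\mathbb E_x\ell_G^2\le2\|G\|_2^2/(Nr)$. The function $t\mapsto t\,\mathrm{erf}(t/\sqrt2)$ is 2-Lipschitz. The Gaussian Poincaré inequality therefore yields $\mathrm{Var}\,\phi\le8/(Nr)$.

So $\phi\ge1/40$ with probability $1-o(1)$. On this event, an estimate of $\partial\hat{\mathcal L}(0)$ with accuracy $10^{-3}$ reveals $\zeta$.

### C. Coupling the two signs

Condition on the $m$ inputs. Let $\mathcal B$ be the real-linear map $G\mapsto(\ell_G(x^{(i)}))_i$, and put $t=\mathcal BG+z\in\mathbb R^m$. Reflect $(G,z)$ orthogonally through the subspace $t=0$, and call the result $(G',z')$.

This pair is again standard normal, so it is independent of the inputs. It also satisfies $\mathcal BG'+z'=-t$. Hence the instances $(G,\zeta=+1)$ and $(G',\zeta=-1)$ produce the same training set.

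The displacement is $G-G'=2\mathcal B^T(I+\mathcal B\mathcal B^T)^{-1}t$. Given the inputs, it is a centered Gaussian with covariance
$$4\mathcal B^T(I+\mathcal B\mathcal B^T)^{-1}\mathcal B\preceq4\mathcal B^T\mathcal B .$$
The right side is the covariance of $2\Sigma$, where $\Sigma=\sum_i\xi_iB_{x^{(i)}}$ and the $\xi_i$ are independent standard normals. Adding an independent Gaussian and using Jensen's inequality gives $\mathbb E\|G-G'\|\le2\mathbb E\|\Sigma\|$.

To apply (S6), we need three estimates.

1. Since $\mathbb E\varphi\varphi^\dagger=I/N$, we have $\mathbb EB_xB_x^\dagger\preceq(2/r)I$.
2. For a unit vector $e$, (S3) gives $\mathbb E|\langle e|x\rangle|^4\le3/N^2$. With (S12) and Cauchy–Schwarz, this gives $\mathbb EB_x^\dagger B_x\preceq(6/N)I\preceq(3/r)I$.
3. We have $\mathbb E\max_i\xi_i^2=O(n)$ and $\mathbb E\max_i|F_0(x^{(i)})|\le\sqrt{2m}$. By (S12), $\mathbb E\max_i\|\xi_iB_{x^{(i)}}\|^2=O(n(1+m/r))$.

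Therefore $\mathbb E\|\Sigma\|=O(n^{3/2}\sqrt{1+m/r})$.

Let $H'$ and $W'$ be built from $G'$, and suppose $\|H\|,\|H'\|\le\frac12$. The operator square root is 1-Lipschitz on operators that are at least $\frac34I$, so $\|W-W'\|\le2\|H-H'\|$. Also $\|e^{i\theta W}-e^{i\theta W'}\|\le\|W-W'\|$ for every $\theta$.

A successful learner distinguishes the two coupled instances with advantage $\frac13-o(1)$. The hybrid argument now gives
$$\tfrac13-o(1)\le2Q\,\mathbb E\|H-H'\|=Q\cdot O\Big(n^{3/2}\sqrt{\tfrac{m+r}{Nr}}\Big),$$
which is the lower bound in (4). ∎
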